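# When Network Imbalance Does Not Matter in Distributed Bayesian Estimation of Continuous Variables

Claude

*Autonomous unpublished manuscript*

***Abstract*— In geometric pooling over a directed network, one agent can have exponentially less influence than another, and error bounds for row-stochastic weights degrade accordingly. This paper determines when that loss is real. We assume independent observations, a compact parameter set, uniform priors, an identifiable true parameter, and log-likelihood ratios with uniformly finite exponential moments. The error exponent of the mode is bounded away from zero over all static strongly connected networks if and only if the observation models satisfy a geometric lifting condition. For analytic models, the condition holds at every interior parameter outside a closed null set. At these parameters, under moment bounds on the derivatives, we obtain sub-Gaussian tails and a normal approximation that are uniform in the agents' relative influence, together with the exact worst-case asymptotic mean square error. This yields necessary and sufficient conditions on an arbitrary network sequence for the mode, and for the density, to be consistent in all such models. It also yields a modified update whose error bound on uniformly connected digraphs, with positive weights bounded below, depends on the network only through an additive delay.**

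***Index Terms*— Sensor networks, Distributed estimation, Large deviations**

## I. Introduction

A sensor that broadcasts its estimate rarely knows who receives it. Each agent can normalize the weights it gives to incoming messages, but nobody controls the weight that its own data eventually carry. The resulting row-stochastic averaging can be very unbalanced. A basic question is whether the accuracy of estimation must suffer in proportion.

Non-Bayesian learning [2] and distributed hypothesis testing [3] were developed for finitely many hypotheses. On time-varying digraphs, the rate guaranteed in [4] is proportional to a lower bound $\delta$ on the agents' influence. Paritosh, Atanasov and Martínez [1] extend this analysis to continuous variables and unbounded log-likelihood ratios, with the mode of the pooled density as the estimate. They bound the density ratio between each fixed hypothesis and the truth. Their rate is proportional to $\delta=n^{-(nC+1)}$, for $n$ agents whose graphs are jointly connected over every $C$ steps.

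Sharper results rely on balance. The concentration bounds in [5] and the Bernstein–von Mises theorems in [6] use doubly stochastic weights. Balance can be restored using out-degrees [7], the Perron vector of a static network (see [8]), or distinct agent indices and the network size [9]. The min-rule [10] abandons averaging and treats finite hypothesis sets. Scala et al. [8] show that the decay rate of beliefs can misrepresent the probability of a wrong decision, which is the quantity we study.

For linear least squares, Dikin [11], Stewart [12] and Todd [13] proved that the solution operator is bounded uniformly over all positive diagonal weights; see also [14]. Local algorithms for nonlinear problems with very large weights appear in [15]. We know of no corresponding result for the global maximizer of a general weighted likelihood. Section V shows that the direct analogue is false even for smooth models.

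*Statement of contributions:* We work under Assumptions 1–3 below, with uniform priors. Theorem 1 gives a necessary and sufficient condition, liftability, for the mode to have an error exponent that no static network can make arbitrarily small. Theorem 2 shows that generic parameters of analytic models satisfy a stronger condition, regularity. At regular parameters, and under Assumption 4, Theorem 3 gives nonasymptotic bounds and the limit law uniformly over all imbalances. The network then enters the bound for the mode only through how evenly each agent's own observations are weighted over time. Corollary 1 derives exact consistency conditions without assuming connectivity. Corollaries 2 and 3 remove the factor $\delta$ from finite-time bounds, by local averaging on periodic networks and by a modified update on $C$-connected networks. Our constants depend on the observation models, and hence on $n$. We do not claim centralized efficiency.

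## II. Problem Formulation

Agents $\mathcal V=\{1,\dots,n\}$ estimate a parameter $x_\star$ in a compact set $\mathcal X\subset\mathbb R^m$ of positive volume. Agent $j$ has a positive likelihood $q_j(z|x)$, a density on an open subset of a Euclidean space or on a countable discrete set. The function $\ell_j(z,x)=\log q_j(z|x)$ is jointly continuous. Let
$$g_j(z,x)=\ell_j(z,x)-\ell_j(z,x_\star),\qquad H_j(x)=-\mathbb E\,g_j(z,x),$$
so that $H_j$ is a KL divergence. For a coalition $S\subseteq\mathcal V$, put $H_S=\sum_{j\in S}H_j$. Write $x\sim_S y$ if $q_j(\cdot|x)=q_j(\cdot|y)$ for all $j\in S$. Thus $H_S(x)=0$ exactly when $x\sim_S x_\star$. The closed ball of radius $\epsilon$ about $x_\star$ is $B_\epsilon$.

**Assumption 1** (Independence). *The observations $z_{j,k}\sim q_j(\cdot|x_\star)$ are independent over agents $j$ and times $k\ge1$.*

**Assumption 2** (Uniform mgf). *The envelope $G_j(z)=\sup_{x\in\mathcal X}|g_j(z,x)|$ satisfies $\mathbb E e^{bG_j}<\infty$ for all $b>0$.*

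**Assumption 3** (Identifiability). *$H_{\mathcal V}$ vanishes only at $x_\star$.*

Assumption 2 makes each $H_j$ continuous. The next assumption is needed only for rates.

**Assumption 4** (Smoothness). *On a ball $U\subset\mathcal X$ about $x_\star$, the derivatives $\nabla\ell_j$ and $\nabla^2\ell_j$ in $x$ are jointly continuous, and the suprema of their norms over $U$ have all exponential moments.*

Assumptions 2 and 4 hold for smooth measurement functions observed in Gaussian noise, or in finite Gaussian mixture noise with a common covariance. Differentiating $\mathbb E e^{g_j(z,x)}=1$ twice shows that the score at $x_\star$ has mean zero and covariance $I_j=\nabla^2H_j(x_\star)$.

Communication is described by deterministic row-stochastic matrices $A_t$, where $A_{t,ij}>0$ means that $i$ hears $j$. Starting from uniform priors, the algorithm of [1] is
$$p_{i,t}(x)\propto q_i(z_{i,t}|x)^\alpha\prod_{j}p_{j,t-1}(x)^{A_{t,ij}},\qquad\alpha>0.\tag{1}$$
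A static network is *strongly connected* if its matrix is irreducible with positive diagonal.

**Problem 1.** *For which observation models can the error of the mode be bounded independently of the agents' relative influence, and what must the network then provide?*

## III. Pooled Densities and Liftable Parameters

For a finite array $w=(w_{jk})$ of deterministic nonnegative weights, define
$$p_w\propto e^{F},\qquad F(x)=\sum_{j,k}w_{jk}\,g_j(z_{j,k},x).$$
Unrolling (1) gives $p_{i,t}=p_w$ with
$$w_{jk}=\alpha[A_{t:k+1}]_{ij},\qquad 1\le k\le t,\tag{2}$$
where $A_{t:s}=A_t\cdots A_s$ and an empty product is the identity. Let $e(w)$ be the largest distance from $x_\star$ to a mode of $p_w$. For the array (2), write $e_{i,t}$.

We separate the total influence of an agent from its distribution over time:
$$W_j=\sum_kw_{jk},\qquad v_{jk}=\frac{w_{jk}}{W_j},\qquad f_j=\sum_kv_{jk}\,g_j(z_{j,k},\cdot).$$
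Then $F=\sum_jW_jf_j$ and $\mathbb Ef_j=-H_j$. Put $W_{\min}=\min_jW_j$.

**Definition 1** (Spread). *Let $N(w)=\min_j(W_j/\max_kw_{jk})$, with $N(w)=0$ if $W_{\min}=0$. An array is $(N,L)$-spread if $W_{\min}>0$ and, for each $j$, we have $v_{jk}\le1/N$ except at no more than $L$ indices $k$, where $v_{jk}\le L/N$.*

In particular, an array with $W_{\min}>0$ is $(N(w),0)$-spread. Multiplying all weights of one agent by a positive constant leaves the spread unchanged.

Comparing hypotheses with $x_\star$ cannot give bounds in terms of spread alone. Let two agents observe the two coordinates of $x\in[-1,1]^2$ in unit Gaussian noise, with $x_\star=0$ and $A=\mathbf 1(1-\theta,\theta)$. The probability that the distant point $(\sqrt\theta,1)$ has higher density than $x_\star$ decays with exponent
$$\frac{\theta(2-\theta)^2}{8(1-\theta+\theta^2)}<\theta .$$
Yet agent 1's mode consists essentially of the two sample means, however small $\theta$ is. The right competitor for a hypothesis is a point near $x_\star$ that the influential agents cannot distinguish from it.

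**Definition 2** (Liftability). *The parameter $x_\star$ is liftable if, for every $S\subseteq\mathcal V$ and $\rho>0$, there are $\tau>0$ and a map*
$$y:\{x\in\mathcal X:H_S(x)<\tau\}\to\mathcal X\cap B_\rho\quad\text{with}\quad y(x)\sim_Sx .$$

**Definition 3** (Regularity). *An interior parameter $x_\star$ is regular if:*

1. *it is liftable by Borel maps satisfying $\operatorname{vol}(y^{-1}E)\le K\operatorname{vol}(E)$ for all Borel sets $E$, where $K$ may depend on $S$ and $\rho$;*
2. *for every $S$, the span $\mathcal T_S(x)$ of the gradients $\nabla\ell_j(z,x)$, over $j\in S$ and all $z$, has constant dimension for $x$ near $x_\star$.*

Neither definition involves the network.

## IV. Large Deviation Analysis

Positive constants $c$ and $K$ may change from line to line. They depend on the observation models, $\mathcal X$ and $x_\star$, and never on $w$, $\alpha$ or the network. A constant $K_L$ may also depend on $L$. In Lemmas 1–2 and Theorem 1, constants also depend on the fixed tolerance $\tau$ or $\epsilon$.

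### A. The exact criterion

**Lemma 1.** *Let $(v_k)$ be one normalized row of an $(N,L)$-spread array. If the $Y_k$ are i.i.d. and centered with all exponential moments, then*
$$\mathbb P\Big(\Big|\sum_kv_kY_k\Big|>s\Big)\le K_Le^{-cN\min(s,s^2)}.$$
*If the $z_k$ are i.i.d. and $\psi(z,x)$ is continuous in $x$ on a compact set, with an envelope having all exponential moments, then for fixed $\tau>0$,*
$$\mathbb P\Big(\sup_x\Big|\sum_kv_k\psi(z_k,x)-\mathbb E\psi(z,x)\Big|>\tau\Big)\le K_Le^{-cN}.$$

*Proof.* Choose $\kappa\ge1$ with $\Lambda(b):=\log\mathbb Ee^{bY_k}\le\kappa b^2$ for $|b|\le1$. For $|\lambda|\le1$,
$$\sum_k\Lambda(\lambda Nv_k)\le\kappa\lambda^2N+L\max_{|b|\le L}\Lambda(b).$$
Markov's inequality with $\lambda=\pm\min(s,1)/(2\kappa)$ gives the first claim. For the second, dominated convergence and compactness give a finite cover by balls on each of which the means of $\sup\psi$ and $\inf\psi$ differ by at most $\tau/2$. Apply the first claim to these finitely many variables. ∎

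Under Assumptions 1–2, the event
$$\mathcal G_\tau=\Big\{\max_j\sup_{\mathcal X}|f_j+H_j|\le\tau\Big\}$$
therefore fails with probability at most $K_Le^{-cN}$. The next lemma is deterministic. It processes the agents in order of weight, as layered least squares does in the linear case [16].

**Lemma 2.** *Let Assumptions 2–3 hold and let $x_\star$ be liftable. For each $\epsilon>0$ there is $\tau>0$ such that, on $\mathcal G_\tau$ and for all $W\in(0,\infty)^n$, every mode lies in $B_\epsilon$. If $x_\star$ is regular, then also $p_w(\mathcal X\setminus B_\epsilon)\le Ke^{-cW_{\min}}$.*

*Proof.* There are finitely many orderings, so we may assume $W_1\ge\dots\ge W_n$. Let $S_k=\{1,\dots,k\}$ and $S_0=\emptyset$. Choose $\tau_n>0$ with $H_{\mathcal V}\ge\tau_n$ on $\mathcal X\setminus B_\epsilon$.

Proceed downward in $k$. Given $\tau_k$, choose $\rho$ with $H_{\mathcal V}\le\tau_k/8$ on $\mathcal X\cap B_\rho$. Then choose $0<\tau_{k-1}\le\tau_k/2$ and a lift $y_k$ for $S_{k-1}$, mapping $\{H_{S_{k-1}}<\tau_{k-1}\}$ into $\mathcal X\cap B_\rho$. Set $\tau=\tau_0/(16n)$.

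The sets
$$E_k=\{H_{S_{k-1}}<\tau_{k-1},\ H_{S_k}\ge\tau_k\},\qquad1\le k\le n,$$
cover $\mathcal X\setminus B_\epsilon$: take the first $k$ for which $H_{S_k}\ge\tau_k$. Let $x\in E_k$ and $y=y_k(x)$. Then $H_k(x)\ge\tau_k/2$. Moreover, $f_j(y)=f_j(x)$ for $j<k$, whatever the data. Hence
$$\begin{aligned}F(y)-F(x)&\ge\sum_{j\ge k}W_j\big(H_j(x)-H_j(y)-2\tau\big)\\&\ge W_k\big(H_k(x)-H_{\mathcal V}(y)-2n\tau\big)\ge W_k\tau_k/4 .\end{aligned}$$
So $x$ is not a mode. In the regular case, the volume bound on $y_k$ gives
$$\int_{E_k}e^F\le e^{-W_k\tau_k/4}\int_{E_k}e^{F\circ y_k}\le Ke^{-W_k\tau_k/4}\int_{\mathcal X}e^F .$$
Summing over $k$ completes the proof. ∎

**Theorem 1.** *Under Assumptions 1–3, the following are equivalent.*

*(a) The parameter $x_\star$ is liftable.*

*(b) For each $\epsilon>0$, every $(N,L)$-spread array satisfies $\mathbb P(e(w)>\epsilon)\le K_Le^{-cN}$.*

*(c) For each $\epsilon>0$ there is $c>0$ such that, on every static strongly connected network and at every agent, update (1) satisfies*
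$$\liminf_{t\to\infty}-\tfrac1t\log\mathbb P(e_{i,t}>\epsilon)\ge c .$$

*Proof.* Lemmas 1 and 2 show that (a) implies (b).

Assume (b). For a static strongly connected network, $A^s\to\mathbf 1\pi^\top$ with $\pi>0$, so $W_j/t\to\alpha\pi_j$. For large $t$, the array (2) is thus $(t/2,L)$-spread, with $L$ depending on $A$ but not on $t$. Since $c$ does not depend on $L$, (c) follows.

Now suppose that (a) fails. Then there are $S$, $\epsilon>0$ and points $y_r$ with $H_S(y_r)\to0$, none of which is $S$-equivalent to a point of $\mathcal X\cap B_\epsilon$. Fix $y=y_r$. The continuous function
$$d(x)=\sum_{j\in S}\mathrm{KL}\big(q_j(\cdot|y)\,\|\,q_j(\cdot|x)\big)$$
has a positive minimum $\kappa$ on $\mathcal X\cap B_\epsilon$. Choose $\theta>0$ with $\theta H_{S^c}(y)<\kappa$. Take $A=\mathbf 1\pi^\top$, with $\pi_j$ proportional to $1$ on $S$ and to $\theta$ off $S$.

Let $\mathbb Q$ be the law under which the agents in $S$ sample from $q_j(\cdot|y)$ and the others from $q_j(\cdot|x_\star)$. Lemma 1 applies under $\mathbb Q$ because $q_j(z|y)\le e^{G_j(z)}q_j(z|x_\star)$. Hence $(F(x)-F(y))/t$ converges uniformly, in $\mathbb Q$-probability, to a positive multiple of
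$$-d(x)+\theta\big(H_{S^c}(y)-H_{S^c}(x)\big).$$
This limit is bounded above by a negative number on $\mathcal X\cap B_\epsilon$, so $\mathbb Q(e_{i,t}>\epsilon)\to1$. The data processing inequality gives
$$t\,d(x_\star)\ge-\mathbb Q(e_{i,t}>\epsilon)\log\mathbb P(e_{i,t}>\epsilon)-\log2 .$$
The exponent on this network is therefore at most
$$d(x_\star)=\sum_{j\in S}\mathbb E\big[g_j(z,y_r)e^{g_j(z,y_r)}\big].$$
The last expression is continuous in $y_r$ and vanishes on $\{H_S=0\}$, which contains all limit points of $(y_r)$. It tends to zero as $r\to\infty$, so (c) fails. ∎

### B. Generic parameters of analytic models

We use three standard facts.

- The ring of germs of real-analytic functions along a compact semianalytic set is Noetherian [19].
- An analytic map sends a compact semianalytic set to a subanalytic set, whose dimension is at most the largest rank of the map on that set [20].
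- A compact subanalytic set of dimension at most $r$ is an $r$-dimensional analytic manifold outside a closed subanalytic subset of dimension less than $r$ [20].

The reduction to finitely many observations below is in the spirit of [18]. The local diffeomorphisms are analytic counterparts of those that Connelly [17] constructs for polynomial maps in rigidity theory.

**Theorem 2.** *Suppose that every $\ell_j(z,\cdot)$ is real-analytic on a connected open set $\mathcal O\supset\mathcal X$. There is a closed null set $\mathcal E\subset\mathcal X$ such that every interior parameter $x_\star\notin\mathcal E$ satisfying Assumption 2 is regular.*

*Proof.* It suffices to treat one coalition $S$. The dimension of $\mathcal T_S(x)$ equals its maximum outside the zero set of a nonzero analytic minor. This zero set is null and relatively closed, which settles the second condition of Definition 3.

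Choose a finite union $\mathcal K\subset\mathcal O$ of closed cubes with $\mathcal X\subset\operatorname{int}\mathcal K$. Along $\mathcal K\times\mathcal K$, the functions $\ell_j(z,x)-\ell_j(z,y)$, with $j\in S$ and $z$ arbitrary, generate an ideal that finitely many of them already generate. Collecting the corresponding $\ell_j(z,\cdot)$ gives an analytic map $h$ on $\mathcal O$ with
$$h(x)=h(y)\iff x\sim_Sy\qquad(x,y\in\mathcal K).$$

Let $r$ be the maximal rank of $h$. The set $Z$ where the rank is smaller is null, because $\mathcal O$ is connected. The set $Y=h(\mathcal K)$ has dimension at most $r$, and $h(Z\cap\mathcal K)$ has dimension less than $r$. So there is a closed subanalytic set $Y'\supset h(Z\cap\mathcal K)$, of dimension less than $r$, such that $Y\setminus Y'$ is an $r$-manifold.

Outside $Z$, the map $h$ is locally a projection onto $r$ coordinates followed by an embedding. By Fubini's theorem, the closed set $\mathcal X\cap h^{-1}(Y')$ is null. Include it in $\mathcal E$.

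Let $x_\star$ be an interior parameter outside this set, and let $a\in\mathcal X$ satisfy $h(a)=h(x_\star)$. Near both $a$ and $x_\star$, the map $h$ is a submersion into the same manifold $Y\setminus Y'$. The normal form for submersions gives a local diffeomorphism $\Phi_a$ with
$$\Phi_a(a)=x_\star,\qquad h\circ\Phi_a=h .$$
Shrink its domain within $\mathcal K$ so that its image lies in $\mathcal X\cap B_\rho$ and its Jacobian is bounded away from zero.

Finitely many of these domains cover the compact set $\{H_S=0\}$. By compactness, they also cover $\{H_S<\tau\}$ for some $\tau>0$. Define $y(x)=\Phi_a(x)$ using the first domain that contains $x$. This is a Borel lift with the required volume bound. ∎

### C. Rates and limit law

Write $I_W=\sum_jW_jI_j$, and define
$$\xi_w=I_W^{-1}\sum_jW_j\nabla f_j(x_\star),\qquad\zeta=\max_j|\nabla f_j(x_\star)| .$$
Let $\mathcal G'_\tau\subset\mathcal G_\tau$ be the event that, in addition, the gradient and Hessian of each $f_j+H_j$ have norm at most $\tau$ on $U$. By Lemma 1, it fails with probability at most $K_Le^{-cN}$, with constants depending on $\tau$.

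The matrix $I_W$ can be arbitrarily ill-conditioned, so the usual Taylor argument is not uniform in $W$. We use coordinates adapted to the order of the weights.

**Lemma 3.** *Let Assumptions 2–4 hold and let $x_\star$ be regular. For all $W\in(0,\infty)^n$, the matrix $I_W$ is invertible, $\|W_jI_W^{-1}I_j\|\le K$, and $|\xi_w|\le K\zeta$. There is $\beta_0>0$ with the following property. For each $\beta\in(0,\beta_0]$ there is $\tau>0$ such that, on $\mathcal G'_\tau$ and for all $W$, the mode $\hat x$ is unique and*
$$|\hat x-x_\star-\xi_w|\le K\beta\zeta,\tag{3}$$
*where $K$ does not depend on $\beta$. On the event corresponding to $\beta_0$, for all $\epsilon>0$,*
$$p_w(|x-\hat x|>\epsilon)\le Ke^{-cW_{\min}\epsilon^2}.\tag{4}$$

*Proof.* Order the agents as in Lemma 2, and let $r_k=\dim\mathcal T_{S_k}(x_\star)$.

*Coordinates.* Choose $u_1,\dots,u_{r_n}$ among the functions $g_j(z,\cdot)$ so that, for each $k$, the first $r_k$ come from agents in $S_k$ and have independent gradients at $x_\star$. Complete them to a $C^2$ chart $u$ onto a small open cube, with $u(x_\star)=0$. We may assume that the chart and its inverse have bounded first and second derivatives.

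By constancy of dimension, $\nabla u_1,\dots,\nabla u_{r_k}$ span $\mathcal T_{S_k}$ throughout the cube. Hence $g_k(z,\cdot)$, $f_k$ and $H_k$ depend only on the first $r_k$ coordinates. Assumption 3 then forces $r_n=m$.

*Scaling.* Let $\Pi_k$ be the projection onto the first $r_k$ coordinates. Put $Q=(dx/du)(0)$ and $J_j=Q^\top I_jQ$. The range of $I_j$ is $\mathcal T_{\{j\}}(x_\star)$. So $J_1+\dots+J_k$ has rank $r_k$ and is supported on the leading $r_k\times r_k$ block. It therefore dominates $2\mu\Pi_k$ for some $\mu>0$. With $W_{n+1}=0$, summation by parts gives
$$\sum_jW_jJ_j\succeq2\mu D,\qquad D=\sum_k(W_k-W_{k+1})\Pi_k .$$
The diagonal matrix $D$ satisfies $D\succeq W_j\Pi_j$ and $D\succeq W_{\min}\mathrm{Id}$. Define
$$\Theta_j=W_jD^{-1}\Pi_j,\qquad\Xi=\sum_j\Theta_jJ_j=D^{-1}\sum_jW_jJ_j .$$
Then $\|\Theta_j\|\le1$, $\|\Xi\|\le K$ and $\det\Xi\ge(2\mu)^m$. It follows that
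$$\|\Xi^{-1}\|\le\|\Xi\|^{m-1}/\det\Xi\le K,$$
uniformly in $W$. The first assertions now follow from
$$W_jI_W^{-1}I_j=Q\,\Xi^{-1}\Theta_jJ_jQ^{-1},\qquad\xi_w=Q\,\Xi^{-1}\sum_j\Theta_j\nabla_uf_j(0).$$

*The mode.* Given $\beta$, shrink the cube and choose $\tau\le\beta$ so that $\|\nabla_u^2f_j+J_j\|\le\beta$ on the cube whenever $\mathcal G'_\tau$ holds. This matrix is supported on the leading $r_j\times r_j$ block. For $n\beta\le\mu$, we obtain
$$\nabla_u^2F\preceq-2\mu D+\beta\sum_jW_j\Pi_j\preceq-\mu D .\tag{5}$$
By Lemma 2, after decreasing $\tau$, all modes lie inside the cube. By (5) there is exactly one, $\hat u$. Multiplying $\nabla_uF(\hat u)=0$ by $D^{-1}$ gives
$$0=\sum_j\Theta_j\nabla_uf_j(\hat u)=\sum_j\Theta_j\nabla_uf_j(0)-\Xi\hat u+R,\qquad|R|\le n\beta|\hat u| .$$
For small $\beta$, this yields $|\hat u|\le K\zeta$ and $|Q\hat u-\xi_w|\le K\beta\zeta$. Since $|\hat x-x_\star-Q\hat u|\le K|\hat u|^2$ and $\zeta\le\tau\le\beta$, (3) follows.

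*The density.* Fix $\beta=\beta_0$. By (5), $F(u)+\mu W_{\min}|u-\hat u|^2/2$ is nonincreasing along rays from $\hat u$. Under the law proportional to $e^{F}du$ on the cube, $|u-\hat u|$ is therefore stochastically dominated by the norm of an $\mathcal N(0,(\mu W_{\min})^{-1}\mathrm{Id})$ vector. The Jacobian of the chart changes probabilities by a bounded factor. By Lemma 2, the mass outside the cube is at most $Ke^{-cW_{\min}}$. Since $\mathcal X$ is bounded, these estimates give (4). ∎

**Theorem 3.** *Let Assumptions 1–4 hold and let $x_\star$ be regular. For every $(N,L)$-spread array and every $\epsilon>0$,*
$$\mathbb P(e(w)>\epsilon)\le K_Le^{-cN\epsilon^2},\tag{6}$$
$$\mathbb E\,p_w(|x-x_\star|>\epsilon)\le K_Le^{-c\min(N,W_{\min})\epsilon^2}.\tag{7}$$
*Let $\hat x$ be any measurable choice of mode, and put*
$$V(w)=I_W^{-1}\Big(\sum_{j,k}w_{jk}^2I_j\Big)I_W^{-1}.$$
*As $N\to\infty$ with $L$ fixed, the bounded Lipschitz distance between the law of $\sqrt N(\hat x-x_\star)$ and $\mathcal N(0,NV(w))$ tends to zero, uniformly over these arrays. Finally,*
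$$\lim_{N\to\infty}N\sup_{N(w)\ge N}\mathbb E|\hat x-x_\star|^2=\chi:=\sup_{W>0}\operatorname{tr}\Big[I_W^{-1}\Big(\sum_jW_j^2I_j\Big)I_W^{-1}\Big]<\infty .\tag{8}$$

*Proof.* We may assume $\epsilon\le\operatorname{diam}\mathcal X$. Take $\beta=\beta_0$ in Lemma 3. On $\mathcal G'_\tau$ we have $e(w)\le K\zeta$. Applying Lemma 1 to the coordinates of the scores gives (6). Combining (4) and (6), each at $\epsilon/2$, gives (7).

By Lemma 1, all moments of $\sqrt N\zeta$ are uniformly bounded for $N\ge1$. Use (3) on $\mathcal G'_\tau$ and the Cauchy–Schwarz inequality on its complement. Letting $N\to\infty$ and then $\beta\to0$ shows that
$$N\,\mathbb E|\hat x-x_\star-\xi_w|^2\to0\quad\text{uniformly in }w.\tag{9}$$

The vector $\sqrt N\xi_w$ has covariance $NV(w)$. It is the sum of the independent centered terms
$$\sqrt Nv_{jk}\,W_jI_W^{-1}\nabla\ell_j(z_{j,k},x_\star).$$
The score lies in the range of $I_j$, where $W_jI_W^{-1}$ is uniformly bounded by Lemma 3. Also $\max_k\sqrt Nv_{jk}\to0$, and $N\sum_kv_{jk}^2$ is bounded. Every sequence of arrays with $N\to\infty$ has a subsequence along which $NV(w)$ converges, and the Lindeberg–Feller theorem applies along it. This proves the uniform normal approximation.

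If $N(w)\ge N$, then $\sum_kw_{jk}^2\le W_j^2/N$. Equal weights on $\lceil N\rceil$ observations attain this bound asymptotically, for any $W$. Together with (9), this proves (8). Lemma 3 shows that $\chi$ is finite. ∎

**Remark 1.** *If every $I_j$ has rank one, then $\chi=\max_S\operatorname{tr}(\sum_{j\in S}I_j)^{-1}$, over sets $S$ of $m$ agents for which the sum is invertible. Indeed, the trace in (8) is the mean square error of a weighted linear least squares solution. That solution is a convex combination, with data-independent coefficients, of the solutions of the nonsingular square subsystems [14]. Jensen's inequality gives the upper bound, and letting $W$ approach the indicator of $S$ attains it. Thus the worst imbalance costs exactly as much as using the worst minimal set of sensors.*

### D. Consequences for networks

For the array (2), write $N_{i,t}=N(w)$ and
$$M_{i,t}=\min_j\sum_{k=1}^t[A_{t:k+1}]_{ij}.$$
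Since $w_{jk}\le\alpha$, we have $N_{i,t}\ge M_{i,t}=W_{\min}/\alpha$.

**Corollary 1** (Exact network conditions). *Fix any row-stochastic sequence $(A_t)$ and an agent $i$ running (1).*

*(a) We have $e_{i,t}\to0$ in probability for every liftable model satisfying Assumptions 1–3 if and only if $N_{i,t}\to\infty$.*

*(b) The density $p_{i,t}$ concentrates at $x_\star$ in probability for every regular model satisfying Assumptions 1–4 if and only if $M_{i,t}\to\infty$. In that case it contracts at rate $M_{i,t}^{-1/2}$.*

*Proof.* Sufficiency follows from Theorem 1 and (7). For necessity, let agent $j$ observe coordinate $j$ of $x\in[-1,1]^n$ in unit Gaussian noise, with $x_\star=0$. This model is regular: keep the coordinates in $S$ and contract the others.

If some $W_j=0$, the density is flat in coordinate $j$. Otherwise, that coordinate of the mode is a centered Gaussian clipped to $[-1,1]$. For some $j$, its variance before clipping is $\sum_kv_{jk}^2\ge N_{i,t}^{-2}$. This proves (a).

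The marginal log-density of coordinate $j$ is $x_j\sum_kw_{jk}z_{j,k}-W_jx_j^2/2$, up to a constant. Along a subsequence on which $W_j$ is bounded, its oscillation is bounded in probability. This proves (b). ∎

Update (1) can have $N_{i,t}\ll t$, because a few observations may outweigh the rest. The last two corollaries repair this. The first leaves the communication unchanged and rests on the following inequality.

**Lemma 4.** *For any row-stochastic $n\times n$ matrix $\bar A$, the sums $R(s)=\sum_{r=0}^s\bar A^r$ satisfy, entrywise,*
$$\sum_{r=0}^sR(r)\ge\frac{s+2}{n+1}R(s).$$

*Proof.* Fix $i,j$ with $R(s)_{ij}>0$. Sample a walk $\omega$ from $i$ to $j$, of length $|\omega|\le s$, with probability proportional to the product of its entries. The claim is that $\mathbb E(s+1-|\omega|)\ge(s+2)/(n+1)$.

The last-exit decomposition writes $\omega$ uniquely as a self-avoiding path with $l\le n$ vertices, together with one closed walk at each vertex that avoids the earlier vertices. Condition on the path and on all closed walks but one. The remaining length $X$ has probabilities proportional to $u(0),\dots,u(h)$. Here $u$ is the sequence of return probabilities of a killed Markov chain, and $h-X=s-|\omega|$.

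Put $\bar u(x)=\sum_{y\le x}u(y)$. The strong Markov property gives
$$\bar u(h)-\bar u(x)\le\bar u(h-1-x),\qquad0\le x<h .$$
Summing over $x$ yields $\sum_yy\,u(y)\le\sum_y(h-y)u(y)$, that is, $\mathbb EX\le\mathbb E(s-|\omega|)$.

Now condition only on the path, and let $\sigma=\mathbb E(s-|\omega|)$. Adding the $l$ inequalities gives $s\le\sigma+(l-1)+l\sigma$. Hence $\sigma+1\ge(s+2)/(l+1)\ge(s+2)/(n+1)$. ∎

**Corollary 2** (Periodic networks). *Assume the hypotheses of Theorem 3. Let $(A_t)$ have period $P$ and positive diagonals, with a strongly connected union over one period. Let agent $i$ run (1) and locally form $\bar p\propto\prod_{s=1}^Tp_{i,sP}^{1/T}$. For $T\ge n$, the probability that some mode of $\bar p$ lies outside $B_\epsilon$ is at most $Ke^{-cT\epsilon^2/(n+1)}$.*

*Proof.* Take $\bar A=A_{P:1}$. For $k=(a-1)P+b$ with $1\le b\le P$, the weights of $\bar p$ are
$$w_{jk}=\frac\alpha T\big[R(T-a)A_{P:b+1}\big]_{ij}.$$
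They are nonincreasing in $a$. Lemma 4, applied for each $b$, gives $W_j\ge\frac{T+1}{n+1}\max_kw_{jk}$. Since $\bar A$ is irreducible and $T\ge n$, every $W_j$ is positive. Apply (6). ∎

The bound involves no minimum weight, Perron vector or mixing time. Static networks are the case $P=1$.

For general time variation, let each agent re-inject its accumulated likelihood and discount its neighbors, in the manner of Friedkin and Johnsen [21]:
$$p_{i,t}(x)\propto\prod_{k=1}^tq_i(z_{i,k}|x)^\alpha\prod_jp_{j,t-1}(x)^{A_{t,ij}/2}.\tag{10}$$
This update needs no out-degrees, agent indices or network size.

**Corollary 3** (Uniformly connected networks). *Assume the hypotheses of Theorem 3. Suppose that the $A_t$ have positive diagonals, all positive entries are at least $\eta$, and every union of $C$ consecutive graphs is strongly connected. Put*
$$t_0=\lceil(n-1)C\log_2(2/\eta)\rceil+2 .$$
*Under (10), at every agent and for all $t>t_0$, the mode satisfies*
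$$\mathbb P(e(w)>\epsilon)\le Ke^{-c(t-t_0)\epsilon^2}.$$
*Its mean square error is at most $(\chi+o(1))/t$.*

*Proof.* The weights are
$$w_{jk}=\alpha\sum_{s=k}^t2^{s-t}[A_{t:s+1}]_{ij},$$
which are nonincreasing in $k$. Let $\Delta=(n-1)C$ and $t_1=t_0-2$. The set of agents reached from $j$ grows in each window of length $C$ until it is $\mathcal V$. So every product of $\Delta$ consecutive matrices has all entries at least $\eta^\Delta$. Thus
$$w_{j1}\ge\alpha(\eta/2)^\Delta\ge\alpha2^{-t_1},\qquad w_{j1}-w_{jk}\le\alpha2^{k-t}.$$
Consequently,
$$\frac{W_j}{w_{j1}}\ge\sum_{k=1}^{t-t_1}\big(1-2^{k-t+t_1}\big)\ge t-t_0 .$$
Apply (6) and (8). ∎

## V. Evaluation

All examples use unit Gaussian noise and are evaluated analytically.

*Cooperative localization:* Take the planar model of [1], with one anchor and relative position measurements on a connected graph, and use a flat prior on the whole space. Update (10) propagates only an information matrix and an information vector. For $t>t_0$, each coordinate of the mode is a weighted least squares solution. By [14], it is a convex combination, with deterministic coefficients, of spanning tree solutions. In each tree, a coordinate is a signed sum of at most $n-1$ independent edge averages, each of variance at most $1/(t-t_0)$. Every position therefore has mean square error at most
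$$\frac{2(n-1)}{t-t_0}$$
on every network in Corollary 3. For comparison, on a path with one measurement per edge and time step, the centralized error at the far end is $2(n-1)/t$.

*Range-only target localization:* Let distinct planar sensors, not all collinear, measure their distances to a stationary target. Two locations are $S$-equivalent exactly when an isometry fixing the sensors in $S$ maps one to the other. These isometries serve as the maps $\Phi_a$ in the proof of Theorem 2. So every interior location is liftable, and it is regular if it lies on no line through two sensors. By Remark 1, in that case $\chi=\max_{j\ne l}2/\sin^2\vartheta_{jl}$, where $\vartheta_{jl}$ is the angle that sensors $j$ and $l$ subtend at the target.

*Limited field of view:* Smoothness cannot replace analyticity in Theorem 2. On $[-1,1]$, let agent 2 observe $x$. Let agent 1 observe $h(x)$, where $h$ is smooth, zero on $[-1,0]$ and strictly increasing on $[0,1]$. No $x_\star<0$ is liftable, since points $x\downarrow0$ have $H_1(x)\to0$ and are $\{1\}$-equivalent only to themselves.

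The failure is visible in finite time. Take $A=\mathbf 1(1-\theta,\theta)$ and $\max(2,h(1)^{-2})\le t\le1/(20\theta)$. At agent 1, the weighted sample means satisfy $\bar z_1>t^{-1/2}$ and $|\bar z_2|\le2$ with probability at least $0.1$. On this event, the point with $h(x)=t^{-1/2}$ has $W_1f_1>\alpha/4$, whereas $f_1=0$ on $[-1,0]$. The oscillation of $W_2f_2$ is at most $4.5\alpha\theta t<\alpha/4$. Every mode is then positive. An influential sensor that cannot see the target pulls the estimate into its own field of view.

*An exceptional analytic parameter:* Regularity cannot be dropped from Corollary 1(b). On $[-1,2]$, let agent 1 observe $h(x)=x(x-1)^2$ and agent 2 observe $x$, with $x_\star=0$ and $\alpha=1$. Take
$$A_t=\mathbf 1(1-\theta_t,\theta_t),\qquad\theta_t=\frac1{(t+2)\log(t+2)} .$$
At agent 1, $W_1\sim t$ and $W_2\sim\log\log t$. Since $h'(0)\neq0$, the parameter is liftable, and the mode is consistent by Corollary 1(a).

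Throughout $\mathcal X$, agent 2 contributes only $O_{\mathbb P}(\log\log t)$ to $F$. The integral of $e^F$ over $|x-1|\le t^{-1/4}$ is thus at least $t^{-1/4-o_{\mathbb P}(1)}$. On $|x|\le1/4$ we have $h'\ge3/16$, so the integral there is at most $t^{-1/2+o_{\mathbb P}(1)}$. Hence $p_{1,t}([-1/4,1/4])\to0$ in probability, although the density ratio between every fixed false hypothesis and the truth tends to zero in probability. The cause is the volume effect of singular learning theory [22], [23].

## VI. Conclusion

Under Assumptions 1–3, liftability decides whether network imbalance can destroy the error exponent of the mode. At generic parameters of analytic models it cannot. With moment bounds on the derivatives, the error is then controlled by the temporal spread of each agent's weights. For update (10) on uniformly connected digraphs, the network contributes only a delay of order $nC\log(2/\eta)$. The results on the mode use a uniform prior and correctly specified likelihoods. The exact rates at exceptional parameters, and the growth of the constants with $n$ for nonlinear models, remain open.
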